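# Maximizing Influence in Social Networks: The Number of Optimality Cuts Needed by Delayed Constraint Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many optimality cuts a decomposition method needs to prove that $k$ seeds in an $n$-node network are within a factor $1+\varepsilon$ of optimal. For the linear threshold model on an arbitrary network, we give a new choice of submodular cuts with which delayed constraint generation stops after $(2/\varepsilon)^{O(k)}$ iterations, independently of $n$. This holds for the exact scenario distribution, and with high probability for $\Omega(n^2/\varepsilon)$ independent samples. For $k\ge2$ and small $\varepsilon$, the bound is optimal up to the constant in the exponent, even if arbitrary valid linear cuts are allowed in each scenario. The directed independent cascade model behaves differently. There, certifying any fixed ratio better than the greedy ratio $e/(e-1)$ can require $(n/k)^{\Omega(k)}$ valid cuts in some scenario, when $k$ is a multiple of a constant that depends on the ratio. Our bounds count iterations and cuts, not the time needed to solve the master problems.

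**Keywords:** social networks; linear threshold; independent cascade; stochastic programming; Benders decomposition; submodularity

## 1 Introduction

A marketer who can target only a few members of a social network wants a seed set of large expected influence, together with evidence that no other set is much better. The greedy algorithm provides the seed set, but its worst-case guarantee is only 63%. Decomposition methods provide the evidence. They maintain an upper bound through a master problem, and tighten it with cuts computed from random scenarios of the diffusion. Every round of cuts requires a traversal of every scenario. Hence a basic question is whether the number of rounds has to grow with the network.

### 1.1 Literature Review

Kempe et al. (2003) introduce influence maximization under the *independent cascade* and *linear threshold* models. They show that the influence function is monotone and submodular, so the greedy algorithm is a $(1-1/e)$-approximation (Nemhauser et al., 1978). Schoenebeck et al. (2020) show that this guarantee for the greedy algorithm is asymptotically tight under linear thresholds, even on undirected networks.

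Wu and Küçükyavuz (2015) formulate the problem as a two-stage stochastic program. They solve it by delayed constraint generation (DCG) with the submodular inequalities of Nemhauser and Wolsey (1981). In their experiments, with up to 36,692 nodes and five seeds, every run uses fewer than fourteen cuts per scenario on average. They also point out that the method might enumerate on the order of $\binom nk$ solutions. Salvagnin (2019) improves the method computationally for general submodular functions, and Güney et al. (2021) develop a Benders decomposition of a covering formulation. We are not aware of an iteration bound independent of $n$ for any of these methods.

Three ideas from elsewhere enter our proofs. First, the use of a long greedy sequence as a supply of substitute sets is in the spirit of Badanidiyuru et al. (2012), who give a parameterized approximation scheme for coverage problems of bounded VC dimension. Their result does not apply here, because the VC dimension can grow with the number of scenarios. Second, our key probabilistic lemma is an approximate analogue of a percolation inequality conjectured by Kozma and Nitzan (2024) and since proved (see Blanc-Renaudie, 2026). Live arcs in the linear threshold model are directed and dependent, and our proof uses loop-erased walks instead (Lawler and Limic, 2010). Third, our lower bounds show that one inequality cannot serve many integer points, as in the study of relaxation complexity by Kaibel and Weltge (2015).

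### 1.2 Our contributions

We determine the worst-case number of cuts per scenario for both fundamental models under a cardinality constraint, up to the constant in the exponent.

| Model | Cuts allowed | Ratio to certify | Cuts per scenario |
|---|---|---|---|
| Either | At $\emptyset$ and at $k$-node seed sets | $1.1$ | $(n/k)^{\Omega(k)}$ |
| Linear threshold | Submodular, or all valid cuts | $1+\varepsilon$, with $\varepsilon$ small | $(1/\varepsilon)^{\Theta(k)}$ |
| Independent cascade | Submodular, or all valid cuts | Fixed, below $e/(e-1)$ | $(n/k)^{\Theta(k)}$ |

The table refers to the exact scenario distribution and to large $n/k$. The second row assumes $k\ge2$, and the other rows assume that $k$ is a multiple of a suitable constant.

Our main result is the upper bound in the second row (Theorem 1). It uses the same family of inequalities as Wu and Küçükyavuz (2015), but generates them at different sets, and the first row shows that such a change is necessary. The proof rests on a structural property of linear thresholds: only a bounded number of nodes can share substantial influence with a given seed set and also have substantial influence of their own. We extend the upper bound, with a weaker dependence on $k$, to a matroid constraint together with a knapsack constraint.

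### 1.3 Outline

Section 2 reviews DCG and shows that the usual cuts converge slowly. Section 3 describes the modified algorithm. Section 4 analyzes it for the linear threshold model and gives extensions. Section 5 proves the lower bounds for arbitrary cuts, and Section 6 concludes.

## 2 Delayed Constraint Generation Algorithm of Wu and Küçükyavuz (2015)

Let $G=(V,A)$ be a directed network with $|V|=n$, and let $1\le k<n$. A scenario $\omega\in\Lambda$ has probability $p_\omega>0$ and specifies a set of live arcs. Let $R_\omega(S)$ be the set of nodes reachable from $S$ along live arcs, including $S$ itself. Define
$$\sigma_\omega(S)=|R_\omega(S)|,\qquad \sigma(S)=\sum_{\omega\in\Lambda}p_\omega\sigma_\omega(S),\qquad z^*=\max_{|X|\le k}\sigma(X).$$
We write $j$ for $\{j\}$, and identify a seed set $X$ with its characteristic vector $x$. The *marginal influence* of $j$ and its *overlap* with $S$ are
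$$\rho_j(S)=\sum_\omega p_\omega|R_\omega(j)\setminus R_\omega(S)|,\qquad o_j(S)=\sum_\omega p_\omega|R_\omega(j)\cap R_\omega(S)|.$$
Thus $\sigma(j)=\rho_j(S)+o_j(S)$. We use the live-arc forms of the two models (Kempe et al., 2003).

**Independent Cascade Model.** Each arc is live independently, with a given probability.

**Linear Threshold Model.** Each node $j$ independently chooses at most one *parent*. It chooses $i$ with probability $w_{ij}$, where $\sum_iw_{ij}\le1$, and then the arc $(i,j)$ is live.

A *valid cut* for scenario $\omega$ is an affine function $\ell$ with $\ell(X)\ge\sigma_\omega(X)$ for every feasible $X$. Given families $\mathcal C_\omega$ of valid cuts, the master problem is
$$\max\Big\{\sum_\omega p_\omega\theta_\omega:\ \sum_jx_j\le k,\ \ x\in\{0,1\}^n,\ \ \theta_\omega\le\ell(x)\ \text{ for } \ell\in\mathcal C_\omega,\ \omega\in\Lambda\Big\}.\tag{1}$$
Its value is an upper bound on $z^*$. An iteration of DCG solves (1) and adds at most one cut per scenario. For every $S\subseteq V$, the *submodular cut*
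$$\theta_\omega\le\sigma_\omega(S)+\sum_{j\in V}|R_\omega(j)\setminus R_\omega(S)|\,x_j\tag{2}$$
is valid. Wu and Küçükyavuz (2015) start from $\theta_\omega\le n$, optionally add (2) for $S=\emptyset$, and then use (2) with $S$ equal to the current $k$-node master solution. This rule can fail on a trivial network.

**Proposition 1.** *Let $k$ be a multiple of 8 and let $n>32k$. There is a one-scenario instance of both models with the following property. With the bound $\theta\le n$, the cut (2) for $S=\emptyset$, and fewer than $(n/(32k))^{k/8}$ cuts (2) with $|S|=k$, the value of (1) exceeds $1.1z^*$.*

*Proof.* Take $k/4$ directed 2-cycles whose arcs are always live, and $n-k/2$ isolated nodes. Then $z^*=5k/4$. Let $X$ consist of all cycle nodes and a uniformly random set $Y$ of $k/2$ isolated nodes. The cut for $S=\emptyset$ has value $3k/2$ at $X$.

If $|S|=k$, then $S$ contains at least $k/2$ isolated nodes. Each cycle contributes at least 2 to the right-hand side of (2) at $X$, and the isolated nodes contribute at least $k-|S\cap Y|$. So the cut exceeds $11k/8=1.1z^*$ unless $|S\cap Y|\ge k/8$. That event has probability at most $2^{k/2}(2k/n)^{k/8}=(32k/n)^{k/8}$. A union bound completes the proof. ∎

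In this example, every cut pays in its constant term for isolated nodes that the next master solution replaces by others. A good cut pays only for the cycles. We now make this choice systematic.

## 3 Core Cuts and a Modified Algorithm

Call a scenario *laminar* if any two of the sets $R_\omega(j)$ are nested or disjoint. Linear threshold scenarios are laminar: two nodes that reach $v$ both lie on the chain of parents of $v$, so one of them reaches the other. In this section we assume only that all scenarios are laminar.

Fix a set $D\subseteq V$, which we call the *core*, and let $U_\omega=R_\omega(D)$. The *core cut* of a master solution $\bar X$ is the submodular cut (2) for
$$S=R_\omega(\bar X)\cap U_\omega .\tag{3}$$
Note that $R_\omega(S)=S$. At $\bar X$ the core cut has value $\varphi_\omega(\bar X)$, where
$$\varphi_\omega(X)=|R_\omega(X)\cap U_\omega|+\sum_{j\in X}|R_\omega(j)\setminus U_\omega|,\qquad \varphi(X)=\sum_\omega p_\omega\varphi_\omega(X).$$
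Thus $\varphi\ge\sigma$ counts influence exactly inside $U_\omega$ and additively outside it. We first show that DCG learns $\varphi$ quickly.

**Proposition 2.** *Let $0<\eta\le1$. Start with the cut (2) for $S=U_\omega$, and in each iteration add the core cut in every scenario. Within $(9/\eta)^{k+1}$ iterations there is one whose master solution $\bar X$ and master value $\mathrm{UB}$ satisfy*
$$\mathrm{UB}\le\varphi(\bar X)+5\eta\,\sigma(D).$$
*This remains true if arbitrary further constraints are imposed on $x$.*

*Proof.* Fix $\omega$, and let $u=|U_\omega|$ and $I_j=R_\omega(j)\cap U_\omega$. The sets $I_j$ form a laminar family, so we can order $U_\omega$ to make each of them an interval. Let $b=\lfloor\eta u/k\rfloor+1$, and mark every $b$th node in this order. There are at most $k/\eta$ marks.

The *type* of $j$ is the set of marks in $I_j$. The types form a laminar family on the marks, so there are at most $2k/\eta+1\le3k/\eta$ of them. If $i$ and $j$ have the same type, then $I_i\setminus I_j$ lies in at most two runs of unmarked nodes. Hence
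$$|I_i\setminus I_j|\le2(b-1)\le2\eta u/k.\tag{4}$$
The *signature* of a seed set is the set of types of its nodes. There are at most $(3e/\eta)^k\le(9/\eta)^k$ signatures.

Suppose that $\bar X$ has the same signature as an earlier master solution $X'$, and let $S'=\bigcup_{i\in X'}I_i$. By (4),
$$|S'|\le|R_\omega(\bar X)\cap U_\omega|+2\eta u\qquad\text{and}\qquad\sum_{j\in\bar X}|I_j\setminus S'|\le2\eta u.$$
So the core cut of $X'$ forces $\bar\theta_\omega\le\varphi_\omega(\bar X)+4\eta u$. In every other iteration, the initial cut gives $\bar\theta_\omega\le\varphi_\omega(\bar X)+u$.

Over $t$ iterations, the differences $\bar\theta_\omega-\varphi_\omega(\bar X)$ therefore sum to at most $u\,(4\eta t+(9/\eta)^k)$. Multiply by $p_\omega$, sum over $\omega$, and take $t=\lceil(9/\eta)^k/\eta\rceil\le(9/\eta)^{k+1}$. The average of $\mathrm{UB}-\varphi(\bar X)$ over these iterations is at most $5\eta\,\sigma(D)$. ∎

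Next we choose the core so that a large value of $\varphi$ can be converted into a good seed set.

**Algorithm 1: Delayed Constraint Generation with Core Cuts.** Given $0<\varepsilon\le1$, let $\delta=1/\lceil14/\varepsilon\rceil$.

1. Run the greedy algorithm on $\sigma$ for $\min\{k/\delta,n\}$ steps. Let $B$ be the resulting set and $B_k$ its first $k$ nodes. Let $\lambda=\delta\sigma(B_k)/k$ and $N=\{j: o_j(B)>\lambda\}$.
2. Start with $D=B$. While some $j\in N$ has $\rho_j(D)>\lambda$, add $j$ to $D$.
3. In each scenario, add the cut (2) for $S=U_\omega$. Let $\mathrm{LB}=0$.
4. Repeat the following until $\mathrm{UB}\le(1+\varepsilon)\mathrm{LB}$.
   - (a) Solve (1) to obtain $\bar X$ and $\mathrm{UB}$.
   - (b) Add the core cut of $\bar X$ in every scenario.
   - (c) Extend $\bar X\cap N$ greedily to a set $Y$ of $k$ nodes. If $\sigma(Y)>\mathrm{LB}$, make $Y$ the incumbent and let $\mathrm{LB}=\sigma(Y)$.
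5. Output the incumbent.

Let $\gamma=\max_j\rho_j(B)$. The gains of the greedy algorithm are nonincreasing, and each of them is at least $\gamma$. Therefore
$$|B|\gamma\le\sigma(B)\le\sigma(B_k)/\delta\qquad\text{and}\qquad\gamma\le\sigma(B_k)/k=\lambda/\delta.\tag{5}$$

**Proposition 3.** *In Step 4(c), $\sigma(Y)\ge\varphi(\bar X)-2\delta z^*$.*

*Proof.* In every scenario,
$$|R_\omega(\bar X)\cap U_\omega|\le|R_\omega(\bar X\cap N)|+\sum_{j\in\bar X\setminus N}|R_\omega(j)\cap U_\omega|.$$
Since $\rho_j(D)\le\lambda$ for $j\in N$, this gives
$$\varphi(\bar X)\le\sigma(\bar X\cap N)+\lambda|\bar X\cap N|+\sum_{j\in\bar X\setminus N}\sigma(j).\tag{6}$$
For $j\notin N$ we have $\sigma(j)=o_j(B)+\rho_j(B)\le\lambda+\gamma$. As $k\lambda\le\delta z^*$, it follows that
$$\varphi(\bar X)\le\sigma(\bar X\cap N)+\gamma|\bar X\setminus N|+\delta z^*.$$

If $B=V$, then $\gamma=0$ and we are done. Otherwise $|B|=k/\delta$. For any $Y'$ with $|Y'|\le k$, submodularity and (5) give
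$$\sum_{j\in B}\rho_j(Y')\ge\sigma(B)-\sigma(Y')\ge|B|\gamma-z^*.$$
So each greedy step in 4(c) gains at least $\gamma-\delta z^*/k$. Summing over the first $|\bar X\setminus N|$ steps proves the claim. ∎

**Corollary 1.** *Let $\kappa=\sigma(D)/\sigma(B_k)$. If all scenarios are laminar, then Algorithm 1 stops within $(9\kappa/\delta)^{k+1}$ iterations.*

*Proof.* Apply Proposition 2 with $\eta=\delta/\kappa$, and then Proposition 3. Some iteration has $\mathrm{UB}-\mathrm{LB}\le7\delta z^*\le\varepsilon z^*/2$. Because $\mathrm{UB}\ge z^*$, we get $\mathrm{LB}\ge z^*/2$, and the stopping condition holds. ∎

It remains to bound $\kappa$. This is where we use the distribution of the scenarios.

## 4 The Linear Threshold Model

Let $P(u,v)=w_{vu}$ be the probability that $u$ chooses $v$ as its parent. In this section, walks follow parents. The weight $\mathrm{wt}(\cdot)$ of a walk is the product of $P$ over its steps, and we consider only walks of positive weight.

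The *ancestor path* of $v$ starts at $v$ and follows the chosen parents, until there is no parent or the next node would be a repetition. A simple path $\alpha$ from $v$ is an initial segment of the ancestor path with probability $\mathrm{wt}(\alpha)$. Call a simple path a *$Z$-path* if its last node, and no other, lies in $Z$. Then
$$h(v,Z):=\mathbb P(v\in R_\omega(Z))$$
is the total weight of the $Z$-paths from $v$, and $\sigma(Z)=\sum_vh(v,Z)$. In Lemma 1 and Proposition 4, all quantities refer to the exact distribution.

### 4.1 A gluing inequality

If $Z$ is likely to influence each node of $T$, we expect it to inherit a fixed share of the influence of $T$. In an acyclic network this follows from the Markov property. In general, an ancestor path that reaches $T$ may run into its own past before it reaches $Z$. The next lemma controls this loss uniformly over all networks.

**Lemma 1.** *Let $0<c\le1$, and suppose that $h(a,Z)\ge c$ for all $a\in T$. Then for every $v\in V$,*
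$$h(v,T)\le\frac5{c^2}\,h(v,Z).$$

*Proof.* Let $V'$ be the set of nodes outside $Z$ from which some walk reaches $Z$. The Markov chain with transition matrix $P$ almost surely leaves $V'$ or dies. Hence $I-P_W$ is invertible for each $W\subseteq V'$, where $P_W$ is the restriction of $P$ to $W$. Let $\Delta(W)=\det(I-P_W)$, with $\Delta(\emptyset)=1$.

For $u\in W$, let $r_W(u)$ be the total weight of the walks in $W$ that start at $u$ and end at their first return to $u$. By Cramer's rule,
$$\frac1{1-r_W(u)}=(I-P_W)^{-1}(u,u)=\frac{\Delta(W\setminus u)}{\Delta(W)}.$$
Therefore, for $S=\{u_0,\dots,u_{l-1}\}\subseteq V'$, the product
$$g(S)=\prod_{i<l}\frac1{1-r_{V'\setminus\{u_0,\dots,u_{i-1}\}}(u_i)}=\frac{\Delta(V'\setminus S)}{\Delta(V')}$$
does not depend on the ordering of $S$. Each factor is at least 1, so $g$ is nondecreasing in $S$. For a $Z$-path $\beta$, let $g(\beta)$ be the value of $g$ on its nodes outside $Z$.

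A walk stopped at its first visit to $Z$ decomposes uniquely into a $Z$-path $\beta$ and, at each node of $\beta$ but the last, a closed walk that avoids the earlier nodes of $\beta$. This is the loop-erasure decomposition (Lawler and Limic, 2010, Chapter 9). The walks that yield $\beta$ have total weight $\mathrm{wt}(\beta)g(\beta)$. So $\sum_\beta\mathrm{wt}(\beta)g(\beta)\le1$, where the sum is over the $Z$-paths from any fixed node.

Call $\beta$ *tame* if $g(\beta)\le2/c$. The other $Z$-paths from a fixed node have total weight at most $c/2$. Hence the tame $Z$-paths from any $a\in T$ have total weight at least $c/2$.

The $T$-paths from $v$ that meet $Z$ have total weight at most $h(v,Z)$. Consider all pairs $(\alpha,\beta)$ in which $\alpha$ is a $T$-path from $v$ that avoids $Z$, and $\beta$ is a tame $Z$-path from the last node $a$ of $\alpha$. Then
$$\sum_{(\alpha,\beta)}\mathrm{wt}(\alpha)\,\mathrm{wt}(\beta)\ge\frac c2\big(h(v,T)-h(v,Z)\big).\tag{7}$$

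Given such a pair, let $u$ be the first node of $\alpha$ that lies on $\beta$. Following $\alpha$ up to $u$ and then $\beta$ from $u$ gives a $Z$-path $\tau=(\tau_0,\dots,\tau_l)$ from $v$. Say that $u=\tau_i$. If $u=a$, the concatenation $\alpha\beta$ equals $\tau$. Otherwise $\alpha\beta$ is $\tau$ with one closed walk inserted at $\tau_i$, which follows $\alpha$ from $u$ to $a$ and $\beta$ from $a$ to $u$. This closed walk ends at its first return to $u$, and it stays in $V'\setminus\{\tau_0,\dots,\tau_{i-1}\}$. The possible insertions at $\tau_i$ therefore have total weight at most
$$r_i:=r_{V'\setminus\{\tau_0,\dots,\tau_{i-1}\}}(\tau_i).$$

Fix $\tau$. If some pair inserts a closed walk into $\tau$, let $i_0$ be the smallest index at which this happens. Then $\tau_{i_0},\dots,\tau_{l-1}$ lie on a tame path. Since $r_W$ is nondecreasing in $W$,
$$\exp\Big(\sum_{i_0\le i<l}r_i\Big)\le\prod_{i_0\le i<l}\frac1{1-r_i}\le g(\{\tau_{i_0},\dots,\tau_{l-1}\})\le\frac2c.$$
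The walk $\alpha\beta$ determines the pair, because $\alpha$ ends at its first visit to $T$. So the pairs that yield $\tau$ have total weight at most $\mathrm{wt}(\tau)(1+\ln(2/c))\le(2/c)\,\mathrm{wt}(\tau)$.

Summing over $\tau$ bounds the left-hand side of (7) by $(2/c)h(v,Z)$. Hence $h(v,T)\le(1+4/c^2)h(v,Z)$. ∎

### 4.2 The size of the core

Suppose that many nodes overlap with $B$. Then ancestor paths pass through many of them in succession, so a sparse random sample of these nodes influences a fixed share of the rest. By Lemma 1, the sample inherits a fixed share of their total influence. This is impossible if each node has substantial influence of its own.

**Proposition 4.** *Let $B\subseteq V$, $\lambda>0$ and $0<\delta\le1$. Suppose that the nodes $j_1,\dots,j_m$ satisfy, for all $i$,*
$$o_{j_i}(B)\ge\lambda,\qquad\rho_{j_i}(\{j_1,\dots,j_{i-1}\})\ge\lambda,\qquad\rho_{j_i}(B)\le\lambda/\delta.$$
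*Then $m\le2^{18}\delta^{-4}\sigma(B)/\lambda$.*

*Proof.* Let $T=\{j_1,\dots,j_m\}$ and $L=\lceil40960\,\delta^{-4}\rceil$. Say that $j\in T$ is *late* for $v$ if it lies on the ancestor path of $v$ and is followed there by fewer than $L$ nodes of $T$. Let $t_j$ be the expected number of $v\in R_\omega(B)$ for which $j$ is late.

At most $L$ nodes are late for any $v$, so $\sum_jt_j\le L\sigma(B)$. Hence the set $T'=\{j\in T:t_j\le o_j(B)/2\}$ satisfies
$$m-|T'|\le2L\sigma(B)/\lambda.\tag{8}$$

Fix $j\in T'$, and let $\psi_j$ be the probability that the ancestor path of $j$ contains at least $L$ further nodes of $T$. Consider the nodes $v$ whose ancestor path contains $j$ followed by at least $L$ nodes of $T$. Their expected number is at least $o_j(B)-t_j\ge o_j(B)/2$.

For an upper bound, stop each such path at the $L$th of these nodes and split it at $j$. The possible first parts have total weight at most $\sigma(j)$, and the possible second parts have total weight at most $\psi_j$. So $o_j(B)/2\le\sigma(j)\psi_j$. By the hypotheses, $\sigma(j)\le o_j(B)+\lambda/\delta\le2o_j(B)/\delta$. Thus $\psi_j\ge\delta/4$.

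Let $Z$ contain each node of $T$ independently with probability $1/L$, and let
$$T_Z=\{j\in T:h(j,Z)\ge\delta/16\}.$$
Any $L$ nodes of $T$ include a node of $Z$ with probability at least $1/2$. So for $j\in T'$ we have $\mathbb E\,h(j,Z)\ge\delta/8$, and hence $\mathbb P(j\in T_Z)\ge\delta/16$.

Submodularity and the last two hypotheses give $\sigma(T_Z)\ge\lambda|T_Z|$ and $\sigma(Z)\le\sigma(B)+|Z|\lambda/\delta$. Lemma 1, summed over $v$, gives $\sigma(T_Z)\le1280\,\delta^{-2}\sigma(Z)$. Taking expectations over $Z$,
$$\frac{\lambda\delta}{16}|T'|\le\frac{1280}{\delta^2}\Big(\sigma(B)+\frac{m\lambda}{L\delta}\Big).$$
By the choice of $L$, this yields $|T'|\le L\sigma(B)/(2\lambda)+m/2$. Together with (8), we obtain $m\le5L\sigma(B)/\lambda\le2^{18}\delta^{-4}\sigma(B)/\lambda$. ∎

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for the linear threshold model on any network, for all $k$ and all $0<\varepsilon\le1$.*

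1. *If $\Lambda$ carries the exact distribution, then $|D|\le Ck/\varepsilon^6$, and Algorithm 1 stops within $(C/\varepsilon^7)^{k+1}$ iterations.*
2. *If $\Lambda$ consists of at least $300\,n\,(3n+\ln(1/\xi))/\varepsilon$ independent, equally weighted samples, then the same bounds hold for the sampled problem with probability at least $1-\xi$.*

*Proof.* (1) By (5) and submodularity, the nodes added in Step 2 satisfy the hypotheses of Proposition 4. Moreover, $\sigma(B)/\lambda\le k/\delta^2$. Hence $|D\setminus B|\le2^{18}k\delta^{-6}$, and
$$\sigma(D)\le\sigma(B)+\gamma|D\setminus B|\le(\delta^{-1}+2^{18}\delta^{-6})\,\sigma(B_k).$$
Since $1/\delta\le15/\varepsilon$, Corollary 1 gives the claim.

(2) Let $q$ be the true value of one of the quantities $\sigma(S)$, $\rho_j(S)$ or $o_j(S)$, and let $\hat q$ be its sample value. There are at most $(2n+1)2^n$ such quantities. Each is the mean of a random variable in $[0,n]$, whose variance is at most $nq$. With $t=q/2+\delta/4$, Bernstein's inequality gives
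$$\mathbb P(|\hat q-q|>t)\le2\exp\Big(-\frac{|\Lambda|t^2}{2nq+2nt/3}\Big)\le2\exp\Big(-\frac{|\Lambda|\delta}{20n}\Big).$$
As $2(2n+1)2^n\le e^{3n}$, with probability at least $1-\xi$ all of these quantities satisfy $|\hat q-q|\le q/2+\delta/4$.

The algorithm's $\lambda$ is at least $\delta$, because $k$ seeds influence at least $k$ nodes. So $\hat q>\lambda$ implies $q\ge\lambda/2$, and $\hat q\le\lambda/\delta$ implies $q\le3\lambda/\delta$. Also, the true influence of $B$ is at most three times its sample value. Proposition 4 thus applies to the true distribution with parameters $\lambda/2$ and $\delta/6$, and gives $|D\setminus B|=O(k\delta^{-6})$. The rest of the proof of (1) applies to the sampled problem unchanged. ∎

### 4.3 Extensions

#### 4.3.1 A single master problem with auxiliary variables

The exponential dependence on $k$ in Theorem 1 comes from having only one variable $\theta_\omega$ per scenario.

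**Corollary 2.** *In either setting of Theorem 1, after Steps 1 and 2, one mixed-integer program with $O(k/\varepsilon^7)$ continuous variables and constraints per scenario yields an upper bound and a seed set that are within a factor $1+\varepsilon$ of each other.*

*Proof.* Use the marks from the proof of Proposition 2 with $\eta=\delta/\kappa$. For each mark $v$ of scenario $\omega$, introduce $y_v\in[0,1]$ with $y_v\le\sum_{j:v\in I_j}x_j$, and impose
$$\theta_\omega\le k(b-1)+b\sum_vy_v+\sum_j|R_\omega(j)\setminus U_\omega|\,x_j.$$
The set $R_\omega(X)\cap U_\omega$ is a disjoint union of at most $k$ intervals. An interval with $t$ marks has between $bt-(b-1)$ and $bt+(b-1)$ nodes. So the largest feasible $\theta_\omega$ lies between $\varphi_\omega(X)$ and $\varphi_\omega(X)+2\eta|U_\omega|$. Applying Step 4(c) to an optimal solution leaves a gap of at most $4\delta z^*$, and we conclude as in Corollary 1. ∎

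#### 4.3.2 Budgets and quotas

**Proposition 5.** *Let the feasible seed sets be the independent sets of a matroid of rank at most $k$ that satisfy one knapsack constraint with nonnegative costs. For the exact linear threshold distribution, a variant of Algorithm 1 stops within $(2k/\varepsilon)^{O(k)}$ iterations.*

*Proof.* Let $V_0$ be the set of nodes that are feasible on their own, which we may assume is nonempty. Let $\mu=\max_{j\in V_0}\sigma(j)$, so that the constrained optimum satisfies $\mu\le z^*\le k\mu$. Set $\delta=1/\lceil16/\varepsilon\rceil$, $\lambda=\delta\mu/k$ and $J=k^2/\delta$. Divide $V_0$ into classes according to $\lfloor\sigma(j)/\lambda\rfloor$.

Replace Step 1 by $J$ rounds, starting from $B=\emptyset$. Let $B^t$ denote $B$ at the start of round $t$. In that round, for each class, add to $B$ a minimum-cost basis of the nodes $j$ in the class with $o_j(B^t)\le\lambda$. Then let $N=\{j\in V_0:o_j(B)>\lambda\}$ and run Step 2. We have $|B|\le(k/\delta)^{O(1)}$. Proposition 4, with $\delta/k$ in place of $\delta$, gives $\sigma(D)\le|D|\mu\le(k/\delta)^{O(1)}\mu$.

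In Step 4(c), replace the nodes $j\in\bar X\setminus N$ one at a time, as follows. Let $Y\ni j$ be the current feasible set. Let $Y'\subseteq Y\setminus j$ consist of $\bar X\cap N$ and the earlier substitutes.

Node $j$ was eligible in every round $t$, so it is spanned by nodes of no greater cost in that round's basis for its class. One of them, $i_t$, is not spanned by $Y\setminus j$. Then $(Y\setminus j)\cup\{i_t\}$ is feasible, and $\rho_{i_t}(B^t)\ge\sigma(j)-2\lambda$. Therefore
$$\sum_{t\le J}\rho_{i_t}(Y')\ge\sigma(\{i_1,\dots,i_J\})-z^*\ge J(\sigma(j)-2\lambda)-k\mu=J(\sigma(j)-3\lambda).$$
We replace $j$ by an $i_t$ with $\rho_{i_t}(Y')\ge\sigma(j)-3\lambda$.

By (6), the final set has influence at least $\varphi(\bar X)-3\delta\mu$. Proposition 2 with $\eta=\min\{1,\delta\mu/\sigma(D)\}$ now gives a gap of at most $8\delta z^*\le\varepsilon z^*/2$ within the stated number of iterations. ∎

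Some restriction on the constraints is needed. Take $n/2$ live 2-cycles, and let the feasible sets be the subsets of single cycles. To certify a ratio below 2 with submodular cuts, each cycle needs its own cut.

#### 4.3.3 Undirected networks

In the independent cascade model with symmetric probabilities, each pair of opposite arcs can be represented by one undirected edge. The scenarios are then laminar. With $D=V$, the core cuts are the usual cuts at the master solution, and $\varphi=\sigma$. So Proposition 2 shows that these cuts, when added in every scenario, close the gap to $5\eta n$ within $(9/\eta)^{k+1}$ iterations. This holds for any sample size and any side constraints. It gives a relative guarantee independent of $n$ when $z^*=\Omega(n)$.

## 5 Lower Bounds for Arbitrary Optimality Cuts

In this section $\Lambda$ carries the exact distribution, and the families $\mathcal C_\omega$ may contain any valid cuts. In particular, they may contain facets of the convex hull of each scenario's cardinality-constrained hypograph.

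### 5.1 Linear Threshold Model

**Theorem 2.** *Let $c=2^{-24}$, $0<\varepsilon\le c$ and $k\ge2$. There is an acyclic linear threshold network with $O(k/\varepsilon)$ nodes on which (1) has value at most $(1+\varepsilon)z^*$ only if some scenario has at least $\frac12(c/\varepsilon)^{\lfloor k/2\rfloor/4}$ cuts.*

*Proof.* Let $g=\lfloor k/2\rfloor$, $m=\lfloor2^{-19}/\varepsilon\rfloor$ and $F=2^{12}m$. The network consists of $g$ disjoint gadgets. Each gadget has $F-2$ followers and $m$ layers $\{a_i,b_i\}$.

To *advance* from layer $i<m$ means to choose $a_{i+1}$ or $b_{i+1}$ as parent, each with probability $(1-2/F)/2$, and otherwise to choose no parent. To advance from layer $m$ means to choose no parent. Parents are chosen as follows.

- Each follower chooses $a_1$ or $b_1$ uniformly.
- Node $b_i$ advances.
- Node $a_i$ chooses $b_i$ with probability $15/16$, in which case layer $i$ is *folded*. Otherwise it advances.

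If $k$ is odd, we add a separate out-star with $2F$ nodes and weights 1. No gadget is larger than the star, so some optimal solution contains its center and none of its leaves. We include the center in every seed set below.

*Optimal solutions.* The influence $f_i$ of layer $i$ satisfies $f_1=F$ and $f_{i+1}=(1-2/F)f_i+2$. So $f_i=F$ for all $i$.

Whatever happens in earlier layers, a follower's ancestor path misses a given node of a layer with probability at least $1/32$. So a set of at most two nodes of a gadget that is not a layer has influence at most
$$F-2+2m-2^{-10}(F-4)\le F-2m.$$
A gadget has fewer than $F+2m$ nodes. It follows that $t$ seeds in a gadget have influence at most $F+2m(t-2)$, for every $t\ge0$.

Call a seed set a *row* if it consists of one layer from each gadget. By the last bound, all $m^g$ rows are optimal. Also, $z^*\le3gF$.

*One cut serves few rows.* Fix $\omega$. Say that a valid cut $\ell$ *serves* a row $X$ if at least $3g/4$ of the layers of $X$ are folded and $\ell(X)-\sigma_\omega(X)\le g/8$. Suppose that $\ell$ serves both $X$ and $X'$. In at least $g/2$ gadgets, both rows use folded layers. Let $d$ be the number of these gadgets in which the two layers differ.

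In each such gadget, with layers $i<j$, exchange $a_i$ and $a_j$ between the two rows. Before the exchange, the two pairs reach $R_\omega(b_i)$ and $R_\omega(b_j)$. After it, they reach at least these sets, and the first pair also reaches $a_j\notin R_\omega(b_i)$. The resulting sets $Y$ and $Y'$ are feasible. Because $\ell$ is affine and valid,
$$\ell(X)+\ell(X')=\ell(Y)+\ell(Y')\ge\sigma_\omega(X)+\sigma_\omega(X')+d.$$
Hence $d\le g/4$, and the two rows agree in at least $g/4$ gadgets. So one cut serves at most a fraction $2^gm^{-g/4}=(16/m)^{g/4}$ of the rows.

*Many rows must be served.* Suppose that (1) has value at most $(1+\varepsilon)z^*$. For any row $X$, the nonnegative quantity $\min_{\ell\in\mathcal C_\omega}\ell(X)-\sigma_\omega(X)$ then has mean at most $3\varepsilon gF$. By Markov's inequality, it exceeds $g/8$ with probability at most $24\varepsilon F\le1/4$. Likewise, more than $g/4$ layers of $X$ are unfolded with probability at most $1/4$.

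Each row is therefore served with probability at least $1/2$, so in some scenario at least half of the rows are served. That scenario has at least $\frac12(m/16)^{g/4}$ cuts, and $m/16\ge c/\varepsilon$. ∎

### 5.2 Independent Cascade Model

For any live-arc model, let $S_0,\dots,S_k$ be the successive greedy sets. With the cuts (2) for $S_0,\dots,S_{k-1}$, the value $z$ of (1) satisfies $z\le\sigma(S_i)+k(\sigma(S_{i+1})-\sigma(S_i))$ for each $i<k$. The analysis of Nemhauser et al. (1978) then gives $z\le\frac e{e-1}\sigma(S_k)$. At the other extreme, the cuts for all of the at most $(en/k)^k$ feasible sets make (1) exact. We show that improving on the first bound can cost a fixed power of the second.

**Theorem 3.** *For every $\beta<e/(e-1)$ there are an integer $r$ and a constant $c>0$ with the following property. For every multiple $k$ of $r$, there are arbitrarily large bipartite independent cascade networks, with all arc probabilities equal to $1/r$, on which (1) has value greater than $\beta z^*$ whenever each scenario has at most $(n/k)^{ck}$ valid cuts.*

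*Proof.* Choose $r\ge2$ and $0<\eta<1/2$ so that
$$(1-\eta)^2(1-2\eta)>\beta\,\big(1-(1-1/r)^r\big).\tag{9}$$
Let $M$ be sufficiently large in terms of $\beta$, $r$ and $\eta$. Set $Q=(4r)^M$ and $\zeta=4r\exp(-\eta^2M/r^2)$.

Take $g=k/r$ gadgets. Each has $M$ targets and $r$ columns of $Q$ candidates, with an arc from every candidate to every target of the gadget. By concavity of $t\mapsto1-(1-1/r)^t$,
$$z^*\le k+gM\big(1-(1-1/r)^r\big).\tag{10}$$

*Good gadgets.* The *pattern* of a candidate is the set of targets that it reaches. Its law $\nu$ includes each target independently with probability $1/r$. Call a gadget *good* in $\omega$ if, in each column, every pattern $H$ occurs at most $2Q\nu(H)$ times. Since $\nu(H)\ge r^{-M}$, Chebyshev's inequality and a union bound show that a gadget fails to be good with probability at most $r2^Mr^M/Q\le\eta$.

In a good gadget, let $F_i$ be any set of at least $\zeta Q$ candidates in column $i$, for $i=1,\dots,r$. We claim that we can pick one candidate from each $F_i$ so that together they reach at least $(1-\eta)M$ targets.

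The set $\mathcal H_i$ of patterns of $F_i$ has $\nu(\mathcal H_i)\ge\zeta/2$. Let $d_i$ be the Hamming distance to $\mathcal H_i$. By the bounded differences inequality (McDiarmid, 1989), $d_i$ deviates from its mean by at least $s$ in a given direction with probability at most $e^{-2s^2/M}$. Applying this in both directions gives
$$\nu(\mathcal H_i)\,\nu(d_i\ge t)\le e^{-t^2/M}\qquad\text{for } t\ge0.$$
With $t=\eta M/r$, we get $\nu(d_i\ge t)\le1/(2r)$.

Now assign each target independently and uniformly to one of $r$ parts. Each part has law $\nu$. So with positive probability, part $i$ is within distance $t$ of $\mathcal H_i$ for every $i$. The corresponding candidates miss at most $rt=\eta M$ targets, which proves the claim.

*One cut is rarely small.* Fix a scenario $\omega$ with $g_\omega$ good gadgets, and a valid cut $\ell$. In each column, call the $\lceil\zeta Q\rceil\le2\zeta Q$ candidates with the smallest coefficients in $\ell$ *cheap*. Let $X$ contain one independent, uniformly random candidate from each of the $k$ columns. The probability that $X$ has cheap candidates in at least $\eta g$ gadgets is at most $2^g(2r\zeta)^{\eta g}$.

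Suppose that this does not happen. In each good gadget where $X$ has no cheap candidate, replace its candidates by cheap ones given by the claim. This does not increase $\ell$, and the new set is feasible. By validity,
$$\ell(X)\ge(1-\eta)M(g_\omega-\eta g).\tag{11}$$

*The value of the master problem.* Suppose that each scenario has at most $K=\eta\,2^{-g}(2r\zeta)^{-\eta g}$ cuts. For each $\omega$, with probability at least $1-\eta$, inequality (11) holds for all of its cuts. Valid cuts are always nonnegative at $X$. Averaging over $X$ and $\omega$, the value of (1) is at least
$$(1-\eta)^2(1-2\eta)\,gM.$$
By (9) and (10), this exceeds $\beta z^*$ for large $M$.

Finally, for large $M$ we have $\ln K\ge\eta^3gM/(2r^2)$ for all $g\ge1$, and $n/k=Q+M/r\le(8r)^M$. So $K\ge(n/k)^{ck}$ with $c=\eta^3/(2r^3\ln(8r))$. ∎

## 6 Conclusion

We show that the two fundamental diffusion models, which share the same greedy guarantee, differ sharply in the number of optimality cuts they require. Under linear thresholds, core cuts certify any fixed accuracy in a number of iterations that does not depend on the network, and no family of valid cuts improves the order of the exponent. Under directed independent cascades, no such bound exists for any fixed ratio below $e/(e-1)$ and suitable $k$.

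These are worst-case results with large constants, and we have not tested core cuts computationally. The master problems remain integer programs with $n$ binary variables. The sample size in Theorem 1 is also much larger than those used in practice. For undirected independent cascades we obtain only the additive guarantee of Section 4.3.3, and we leave open whether a relative guarantee independent of $n$ holds in general.

## References

Badanidiyuru, A., Kleinberg, R., and Lee, H. (2012). Approximating low-dimensional coverage problems. In *Proceedings of the 28th Symposium on Computational Geometry*.

Blanc-Renaudie, A. (2026). Notes on Kozma and Nitzan's proof of $\theta(p_c)=0$. arXiv:2610.10502.

Güney, E., Leitner, M., Ruthmair, M., and Sinnl, M. (2021). Large-scale influence maximization via maximal covering location. *European Journal of Operational Research*, 289(1):144–164.

Kaibel, V. and Weltge, S. (2015). Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming*, 154:407–425.

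Kempe, D., Kleinberg, J., and Tardos, É. (2003). Maximizing the spread of influence through a social network. In *Proceedings of the 9th ACM SIGKDD Conference*, pages 137–146.

Kozma, G. and Nitzan, S. (2024). A reduction of the $\theta(p_c)=0$ problem to a conjectured inequality. arXiv preprint.

Lawler, G. F. and Limic, V. (2010). *Random Walk: A Modern Introduction*. Cambridge University Press.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press.

Nemhauser, G. L. and Wolsey, L. A. (1981). Maximizing submodular set functions: Formulations and analysis of algorithms. *Annals of Discrete Mathematics*, 11:279–301.

Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14:265–294.

Salvagnin, D. (2019). Some experiments with submodular function maximization via integer programming. In *Proceedings of CPAIOR*.

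Schoenebeck, G., Tao, B., and Yu, F.-Y. (2020). Limitations of greed: Influence maximization in undirected networks re-visited. arXiv:2002.11679.

Wu, H.-H. and Küçükyavuz, S. (2015). Maximizing influence in social networks: A two-stage stochastic programming approach that exploits submodularity. arXiv:1512.04180.
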